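\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Computational all-or-nothing for alignment of graph databases with Gaussian weights}
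\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two graphs on $n$ vertices carry Gaussian edge weights which have correlation $\rho$ along a hidden permutation $\pi^*$. With unlimited computation, detection and exact recovery share the threshold $n\rho^2=4\log n$, but efficient algorithms are only known at far larger correlations. We prove that in this gap, exact recovery is no harder than \emph{any} task that goes beyond polynomials of bounded degree. Given black-box access to an algorithm whose behavior at correlation $\rho$ departs from the one predicted by the truncated likelihood ratio, we recover $\pi^*$ exactly at correlation $(1+\eps)\rho$, on graphs with three more vertices. The overhead is polynomial for $\rho\le n^{-c}$, down to the information-theoretic threshold itself, and quasi-polynomial for $\rho\le(\log n)^{-\omega(1)}$.

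Hence, if exact recovery is hard, no efficient estimator matches more than $1+o(1)$ vertices on average, no efficient test does asymptotically better than comparing the total weights of the two graphs, and polynomials of bounded degree are optimal up to any inverse polynomial error in every decision problem with polynomially many actions. Below the threshold, these conclusions hold for all procedures and without any assumption.

The proof extracts information on $\pi^*$ from the derivatives of the smoothed algorithm, and amplifies it by a cavity argument and by hypercontractivity.
\end{abstract}

\section*{Introduction}

\paragraph*{De-anonymizing graph databases}
A weighted graph describing a population is released without names, and an attacker holds a second, correlated graph in which the names appear. The attacker may try to identify everybody. There are also much more modest goals: to decide whether the two graphs are related, to identify one individual slightly more often than by chance, or to guess a single bit about the matching. We ask: \emph{can such a modest goal be computationally easy while full de-anonymization is hard?} For Gaussian weights we show that it cannot, except for what polynomials of bounded degree already achieve.

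\paragraph*{The correlated Wigner model}
We use the model of \cite{DMWX21}. The databases $A,B$ are symmetric $n\times n$ matrices with zero diagonal, also seen as vectors indexed by the $N=\binom n2$ edges. For a permutation $\pi\in\cS_n$, let $\dP_{\rho,\pi}$ be the law under which the pairs $(A_e,B_{\pi(e)})$ are independent pairs of standard Gaussian variables with correlation $\rho$. Under $\dP_\rho$, the permutation $\pi^*$ is uniform and $(A,B)\sim\dP_{\rho,\pi^*}$. Under the null law $\dQ$, all weights are independent. We write $\dE_{\rho,\pi}$, $\dE_\rho$ and $\dE_\dQ$ for the expectations.

\paragraph*{Detection, reconstruction and the hard phase}
Ganassali \cite{Gan22} and, independently, Wu, Xu and Yu \cite{WXY22} proved that for every $\eps>0$,
\begin{equation}\label{eq:known}
\begin{aligned}
n\rho^2\ge(4+\eps)\log n&\ \Longrightarrow\ \pi^*\text{ is the unique maximizer of }\langle A,\Pi B\Pi^T\rangle\text{ w.h.p.},\\
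n\rho^2\le(4-\eps)\log n&\ \Longrightarrow\ \dP_\rho(\hat\pi=\pi^*)=o(1)\text{ for every estimator }\hat\pi .
\end{aligned}
\end{equation}
Here $\Pi$ ranges over permutation matrices, and w.h.p.\ means with probability $1-o(1)$. Detection \cite{WXY23} and partial recovery \cite{WXY22} have the same threshold. Two messages are drawn in \cite{Gan22}: reconstruction is statistically no more difficult than detection, and there should be a wide phase in which it is feasible but computationally hard. Polynomial-time algorithms have since reached every constant correlation \cite{DL25}, while polynomially small correlations remain out of reach. Evidence of hardness from low-degree polynomials is given in \cite{EG}, and in \cite{DDL25} for Erd\H{o}s--R\'enyi graphs.

The equality of the statistical thresholds was obtained by computing each of them. It therefore says nothing on how the tasks compare inside the hard phase. This comparison is our subject.

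\paragraph*{The truncated likelihood ratio}
Let $\psi_j$ be the orthonormal Hermite polynomials. Mehler's formula reads
\begin{equation}\label{eq:mehler}
\frac{d\dP_{\rho,\pi}}{d\dQ}(A,B)=\sum_{\alpha\in\mathbb N^N}\rho^{|\alpha|}\prod_e\psi_{\alpha_e}(A_e)\,\psi_{\alpha_e}(B_{\pi(e)}).
\end{equation}
Let $L_\pi^{\le d}$ be the sum of the terms with $|\alpha|\le d$, a polynomial of degree $2d$. Such truncations underlie the low-degree heuristic \cite{Hop18}. A \emph{test} is a randomized map from $(A,B)$ to $\{0,1\}$, which we identify with its acceptance probability $g(A,B)\in[0,1]$. We measure how far its behavior is from the truncated prediction by
\begin{equation*}
\err_d(g):=\frac1{n!}\sum_{\pi\in\cS_n}\Big|\,\dE_{\rho,\pi}[g]-\dE_\dQ\big[g\,L_\pi^{\le d}\big]\Big| .
\end{equation*}
For instance, $\err_0(g)$ is at least the detection advantage $\dE_\rho[g]-\dE_\dQ[g]$. It is also at least the covariance of $g$ with $f(\pi^*)$, for every $f:\cS_n\to[0,1]$.

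\subsection*{Main results}
We assume throughout that $\rho=\rho_n$ satisfies
\begin{equation}\label{eq:range}
1/n\le\rho\le(\log n)^{-\omega(1)},\qquad\text{and we set}\qquad h:=\frac{\log n}{\log(1/\rho)} .
\end{equation}
Algorithms work with real numbers and can sample Gaussian variables. An oracle is an arbitrary measurable randomized map defined on instances with $n$ vertices. Calls to it are independent and have unit cost.

\begin{theorem}[Reduction from exact recovery]\label{thm:main}
Fix $\eps,a\in(0,1)$ and an integer $d\ge0$. There is a randomized oracle algorithm running in time $n^{(2h)^{O(1)}}$ with the following property. Suppose that the oracle is
\begin{itemize}
\item[$(i)$] either a test $g$ with $\err_d(g)\ge\rho^{\,d+1-a}$,
\item[$(ii)$] or an estimator $\hat\pi\in\cS_n$ with $\dE_\rho\big[\sharp\{i:\hat\pi(i)=\pi^*(i)\}\big]\ge1+\rho^{1-a}$.
\end{itemize}
Then, in the model with $n+3$ vertices and correlation $(1+\eps)\rho$, the algorithm returns $\pi^*$ with probability $1-o(1)$, uniformly over such oracles.
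\end{theorem}

The running time is polynomial when $\rho\le n^{-c}$, and it is always quasi-polynomial. The three extra vertices play no role for sequences with $\rho_{n+1}\sim\rho_n$. To appreciate $(ii)$, recall that a random guess matches one vertex on average.

In the next statement, polynomial-time algorithms may use polynomial advice. We write $\kappa:=\dE[(Z_1Z_2)_+]=0.318\ldots$, for independent standard Gaussian $Z_1,Z_2$.

\begin{cor}[Computational all-or-nothing]\label{cor:comp}
Let $1/n\le\rho\le n^{-c}$ with $c>0$. Suppose that for some $\eps\in(0,1)$, no polynomial-time algorithm recovers $\pi^*$ on $n+3$ vertices at correlation $(1+\eps)\rho$ with probability at least $0.99$ for infinitely many $n$. Then, at correlation $\rho$:
\begin{itemize}
\item[$(a)$] Every polynomial-time estimator matches at most $1+\rho^{1-o(1)}$ vertices on average.
\item[$(b)$] Every polynomial-time test has advantage at most $\kappa\rho+\rho^{2-o(1)}$. The test which accepts when $\sum_eA_e$ and $\sum_eB_e$ have the same sign has advantage at least $\kappa\rho$.
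\item[$(c)$] For every $C$ there is $d$ such that the following holds. Let $\cY$ be a set of at most $n^C$ actions and let $\ell:\cS_n\times\cY\to[0,1]$ be any loss. Then the risk $\dE_\rho[\ell(\pi^*,\hat y_d)]$ of the rule
\begin{equation*}
\hat y_d:=\argmin_{y\in\cY}\ \frac1{n!}\sum_{\pi}\ell(\pi,y)\,L_\pi^{\le d}(A,B)
\end{equation*}
exceeds that of any given polynomial-time rule by at most $n^{-C}$, for $n$ large enough.
\end{itemize}
\end{cor}

Thus the optimality of low-degree polynomials, for all these tasks at once, follows from the hardness of the most demanding task. Since Theorem \ref{thm:main} puts no restriction on the oracle, it also has an unconditional consequence.

\begin{cor}[Below the threshold]\label{cor:stat}
If $\rho\ge1/n$ and $n\rho^2\le(4-\eps)\log n$ for some $\eps>0$, then $(a)$, $(b)$ and $(c)$ hold for all estimators, tests and rules, whatever their running time.
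\end{cor}

In this regime, the bounds of \cite{WXY22,WXY23} are $o(n)$ for the number of matched vertices and $o(1)$ for the advantage. Our sharper bounds use no impossibility result other than the one for \emph{exact} recovery in \eqref{eq:known}. This gives a reason why the thresholds coincide.

\paragraph*{Earlier reductions}
For graph alignment, particular tests have been developed into matching algorithms by opening up their construction, as in \cite{BCL19}. Li \cite{Li25} goes in the direction opposite to ours, and derives hardness of partial recovery in sparse graphs from the low-degree conjecture for testing. We know of no published black-box reduction from exact alignment to a weaker task.

The closest results concern planted clique. A search-to-decision reduction appears in \cite{AAK07}, and Hirahara and Shimizu \cite{HS23,HS24} prove the equivalence of many forms of the planted clique conjecture. Assuming that detection is hard, Nagda and Raghavendra \cite{NR25} show that low-degree polynomials have the optimal detection advantage. Corollary \ref{cor:comp}$(b)$ is the counterpart of their result, and the idea of passing an unknown algorithm through a noise operator comes from this line of work. The reduction of \cite{NR25} changes the clique size by a polynomial factor. Ours loses only a factor $1+\eps$, starts from the hardness of exact recovery, and covers arbitrary losses.

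\subsection*{Paper organization}
Section \ref{sec:prelim} collects properties of smoothed algorithms and defines \emph{predictors}, which return a matrix correlated with $\Pi^*$. In Section \ref{sec:amp} we differentiate the oracle to get a first predictor, which is too weak to be used. A cavity argument raises its strength to about $1/\rho$, and hypercontractivity pushes it beyond this critical level. Section \ref{sec:exact} turns the result into exact recovery and proves the corollaries. The proofs of four lemmas are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notations}
We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The Euclidean norm of the entries of a vector, matrix or tensor is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$.

\paragraph*{Permutations}
The matrix of $\pi$ is $\Pi_{ij}=\mathbf 1_{j=\pi(i)}$, which we also view as a set of $n$ pairs. The pairs of $\Pi^*$ are called \emph{true}, and the others \emph{false}. The $N\times N$ matrix of the action of $\pi$ on edges is $\Pi^{\rm E}$.

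\paragraph*{Scales}
Constants depend only on $\eps,a,d$. Terms $o(1)$ may also depend on the sequence $\rho$, but never on the oracle, and $n$ is always large enough. We set
\begin{equation*}
\lambda:=1/\rho,\qquad s:=(1+\eps)^{-1/8},\qquad\beta:=1-\sqrt s,\qquad r_j:=\rho\,s^{-2j}\quad(0\le j\le4),
\end{equation*}
so that $r_0=\rho$ and $r_4=(1+\eps)\rho$. A number is \emph{moderate} if it is at most $(2h)^{O(1)}$. An oracle algorithm is \emph{efficient} if it runs in time $n^k$, and a quantity is \emph{noticeable} if it is at least $n^{-k}$, for some moderate $k$. When $\rho\le n^{-c}$, these words mean bounded, polynomial-time and inverse polynomial. We use two consequences of \eqref{eq:range} without further mention:
\begin{itemize}
\item if $k$ is moderate, then $k\log n\le\lambda^{o(1)}$;
\item if $p$ is noticeable and $c>0$ is a constant, then $p\ge\lambda^{-ck}$ for some moderate $k$, because $n=\lambda^h$.
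\end{itemize}

\paragraph*{Two operations}
Replacing $A_e$ by $uA_e+\sqrt{1-u^2}Z_e$, with $u\in[0,1]$ and fresh Gaussian $Z_e$, multiplies the correlation of the edge $e$ by $u$. So we can \emph{lower the correlation} of any edges of $A$ without knowing $\pi^*$.

An algorithm returning an $n\times n$ matrix $M$ can be \emph{symmetrized}: relabel $A$ and $B$ by two independent uniform permutations, run the algorithm, and undo the relabeling on $M$. This preserves the law of $\langle M,\Pi^*\rangle$ under $\dP_r$. Afterwards, the law of $(M_{i,\pi(j)})_{i,j}$ under $\dP_{r,\pi}$ does not depend on $\pi$, and it is invariant when the same permutation is applied to $i$ and $j$.

\subsection{Smoothing an algorithm}
A \emph{noisy copy} of $x=(A,B)\in\dR^{2N}$ is $y=sx+\sqrt{1-s^2}Z$, with $Z$ a standard Gaussian vector. For a test $g$, let $Tg(x):=\dE[g(y)\mid x]$. Let $\cN_R$ be the centered Gaussian law under which $A$ and $B$ are standard and $\dE[A_eB_f]=R_{ef}$, so that $\dP_{r,\pi}=\cN_{r\Pi^{\rm E}}$. If $x\sim\cN_R$, then $y\sim\cN_{s^2R}$. In particular, a noisy copy of an instance at correlation $r_{j+1}$ is an instance at correlation $r_j$ with the same permutation.

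Let $H_m(x)$ be the tensor indexed by $m$ pairs of edges $(e_1,f_1),\dots,(e_m,f_m)$, with entries
\begin{equation*}
\partial_{A_{e_1}}\partial_{B_{f_1}}\cdots\partial_{A_{e_m}}\partial_{B_{f_m}}Tg(x).
\end{equation*}

\begin{lem}[Derivatives of a smoothed test]\label{lem:der}
Let $m\ge1$ be a constant. There is a constant $C\ge1$ such that for every test $g$:
\begin{itemize}
\item[$(i)$] $\frac{d^m}{dt^m}\dE_{\cN_{R+tR'}}[Tg]=\dE_{\cN_{R+tR'}}\langle H_m,R'^{\otimes m}\rangle$, as long as $\|R+tR'\|_{\rm op}<1$.
\item[$(ii)$] $\|H_m(x)\|\le C$ and $\|H_1(x)\|\le C\log(2/\theta)\,(Tg(x)+\theta)$, for all $x$ and all $\theta\in(0,1/2]$.
\item[$(iii)$] If $g$ is efficient and $\theta$ is noticeable, then from any $x$ one can efficiently compute $\hat H$ such that $\|\hat H-H_m(x)\|\le\theta$ with probability at least $1/2$.
\end{itemize}
\end{lem}

\begin{lem}[Tails of a smoothed test]\label{lem:tail}
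Let $r\le r_4$, let $g$ be a test and $\mu:=\dE_{r,\pi}[Tg]$. For all $\theta\in(0,1]$,
\begin{equation*}
\dP_{r,\pi}(Tg\ge\theta)\le\mu^{1+\beta}/\theta^4\qquad\text{and}\qquad\dP_{r,\pi}(Tg\le\theta)\le\theta^\beta/\mu .
\end{equation*}
\end{lem}

These lemmas are forms of classical facts: Gaussian interpolation, the level-two inequality (see \cite{OD14}), and forward and reverse hypercontractivity \cite{Nel73,Bor82}. They are proved in Appendices \ref{app:der} and \ref{app:tail}.

\subsection{Predictors and candidate sets}

\begin{defi}
A \emph{$\Lambda$-predictor at $r$} is an efficient algorithm which returns an $n\times n$ matrix $M$ with $\|M\|\le1$, such that $\dP_r(\langle M,\Pi^*\rangle\ge\Lambda)$ is noticeable.
\end{defi}

The constant matrix gives $\Lambda=1$, and the knowledge of $k$ true pairs would give $\Lambda=\sqrt k$. Since only a noticeable success probability is required, a predictor may \emph{guess} any parameter having at most $n^k$ possible values, with $k$ moderate. In particular, the next lemma lets it work with tensors in place of matrices. The proof is in Appendix \ref{app:slice}.

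\begin{lem}[Slicing]\label{lem:slice}
From a tensor $Y$ indexed by $([n]^2)^k$ with $\|Y\|\le1$, one can compute in time $n^{O(k)}$ a list of at most $n^{2k}$ matrices of norm at most $1$ such that, for every permutation $\pi$, one of them satisfies $\langle M,\Pi\rangle\ge|\langle Y,\Pi^{\otimes k}\rangle|^{1/k}$.
\end{lem}

We will use predictors through the set of their large entries.

\begin{lem}[Candidate sets]\label{lem:set}
Suppose that there is a $\lambda^{c-o(1)}$-predictor at $r$, with $c>0$ constant. Symmetrize it, and let $S_b:=\{(i,j):M_{ij}\ge1/b\}$, so that $|S_b|\le b^2$. There are a power of two $b\in[1,2n]$, a number $\Lambda=\lambda^{c-o(1)}$ and a noticeable $p_0$ with the following properties. Set $S:=S_b$, $p:=b\Lambda/n$ and $q:=b^2/n^2$. Then
\begin{equation}\label{eq:pq}
\Lambda^2/n\le p\le1,\qquad q=p^2/\Lambda^2 .
\end{equation}
Moreover, for every $\pi$, every moderate $k$ and all distinct $i_1,\dots,i_k,j_1,\dots,j_k$,
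\begin{align}
\dP_{r,\pi}\big((i_t,\pi(i_t))\in S\text{ for all }t\le k\big)&\ge p_0\,(p/2)^k,\label{eq:true}\\
\dP_{r,\pi}\big((i_t,\pi(j_t))\in S\text{ for all }t\le k\big)&\le(2q)^k.\label{eq:false}
\end{align}
\end{lem}

\begin{proof}
Entries below $1/n$ contribute at most $1$ to $\langle M,\Pi^*\rangle$. Hence
$\langle M,\Pi^*\rangle\le1+\sum_b\frac2b|S_b\cap\Pi^*|$, where the sum runs over the $O(\log n)$ powers of two in $[1,2n]$. So for one of them, $|S_b\cap\Pi^*|\ge b\Lambda$ with probability at least $p_0$, where $\Lambda=\lambda^{c-o(1)}$ and $p_0$ is noticeable. This forces $b\Lambda\le\min(n,b^2)$, which gives \eqref{eq:pq}.

By symmetry, the probability in \eqref{eq:true} equals $\dE[(|S\cap\Pi|)_k]/(n)_k$. It is therefore at least $p_0((b\Lambda-k)/n)^k$, and $k\le b\Lambda/2$. The probability in \eqref{eq:false} is the same for the $(n)_{2k}\ge(n^2/2)^k$ choices of indices, and these probabilities add up to at most $b^{2k}$.
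\end{proof}

The numbers $\Lambda$ and $p_0$ do not depend on the oracle. The parameter $b$ does, and the predictors built below guess it.

\section{From a weak oracle to a strong predictor}\label{sec:amp}

\subsection{A first predictor, and why it is not enough}

\begin{prop}\label{prop:first}
If the oracle is a test $g$ with $\err_d(g)\ge\rho^{d+1-a}$, there is a $\lambda^{a/(2d+2)-o(1)}$-predictor at $r_1$.
\end{prop}

\begin{proof}
Let $m=d+1$ and $F_\pi(t):=\dE_{t,\pi}[Tg]=\dE_{s^2t,\pi}[g]$. We have $F_\pi(r_1)=\dE_{\rho,\pi}[g]$. By \eqref{eq:mehler}, the Taylor polynomial of order $d$ of $F_\pi$ at $0$ takes the value $\dE_\dQ[gL^{\le d}_\pi]$ at $r_1$. Let $X:=\langle H_m,(\Pi^{*\rm E})^{\otimes m}\rangle$. Taylor's formula and Lemma \ref{lem:der}$(i)$ give
\begin{equation*}
\rho^{m-a}\le\err_d(g)\le r_1^m\int_0^1\dE_{ur_1}|X|\,du .
\end{equation*}
The predictor draws $u$ uniformly in $[0,1]$ and lowers the correlation of its input to $ur_1$. On the resulting instance, $\dE|X|\ge s^{2m}\lambda^a$. As $|X|\le Cn^m$, we have $|X|\ge s^{2m}\lambda^a/2$ with probability at least $n^{-m}$. The predictor then computes $\hat H$ within distance $n^{-m}$ of $H_m$. With noticeable probability,
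\begin{equation*}
\|\hat H\|\le C+1\qquad\text{and}\qquad|\langle\hat H,(\Pi^{*\rm E})^{\otimes m}\rangle|\ge s^{2m}\lambda^a/2-1 .
\end{equation*}

It remains to pass from edges to vertices. A pair of edges $(e,f)$ can be written in four ways as $((i,i'),(j,j'))$, with $e=\{i,j\}$ and $f=\{i',j'\}$. Two of the four consist of pairs of $\Pi$ if $f=\pi(e)$, and none does otherwise. For each of the $m$ indices of $\hat H$, copy every entry to these four positions with a factor $1/2$, and put zeros elsewhere. This gives a tensor $Y$ indexed by $([n]^2)^{2m}$ such that $\|Y\|=\|\hat H\|$ and $\langle Y,\Pi^{\otimes2m}\rangle=\langle\hat H,(\Pi^{\rm E})^{\otimes m}\rangle$ for all $\pi$. We normalize $Y$ and apply Lemma \ref{lem:slice}.
\end{proof}

The natural way to use a predictor is to give the score $(AMB)_{ij}$ to the pair $(i,j)$. If $M$ is independent of the rows involved, this score has fluctuations of order one, and its mean for a true pair is about $\rho\Lambda$. So we need $\Lambda$ to exceed $\lambda$. Proposition \ref{prop:first} gives at best $\lambda^{1/2}$, even when the oracle detects perfectly.

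\subsection{Improving the predictor with a cavity argument}
Suppose that an algorithm reacts to an exchange of identities among a few vertices. These identities only affect the edges at those vertices, each of which has correlation $\rho$. To get a reaction of constant size, the algorithm must compare many such edges correctly. Its second derivative must then carry a signal of order $1/\rho$ on the identities of their \emph{other} endpoints. The following lemma makes this precise on a logarithmic scale, so that it applies to rare events.

\begin{lem}[Cavity lemma]\label{lem:cavity}
Let $j\in\{0,1\}$, let $g$ be an efficient test, $k$ moderate, $\sigma$ a given permutation of $[k]$, $\theta\le1/2$ noticeable and $\Delta\ge\rho^{1-a}/8$. Suppose that
\begin{equation*}
\theta+\dE_{r_j}\big[g\ \big|\ \pi^*|_{[k]}=\id\big]\ \ge\ e^{2\Delta}\Big(\theta+\dE_{r_j}\big[g\ \big|\ \pi^*|_{[k]}=\sigma\big]\Big).
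\end{equation*}
Then there is a $\Delta\lambda^{1-o(1)}$-predictor at $r_{j+1}$.
\end{lem}

\begin{proof}
Let $r=r_{j+1}$. For $\tau\in\{\id,\sigma\}$ and $u\in[0,1]$, define a law $\dP^{\tau,u}$ as follows. The permutation $\pi^*$ is uniform among the extensions of $\tau$. The pair $(A_e,B_{\pi^*(e)})$ has correlation $ur$ if $e$ meets $[k]$, and $r$ otherwise. Let $F_\tau(u):=\theta+\dE^{\tau,u}[Tg]$.

The assumption says that $F_\id(1)\ge e^{2\Delta}F_\sigma(1)$. At $u=0$ the law of $(A,B)$ does not depend on $\tau$, so $F_\id(0)=F_\sigma(0)$. Hence one of the two values of $\tau$, which the predictor guesses, satisfies
\begin{equation}\label{eq:logvar}
\int_0^1\frac{|F_\tau'(u)|}{F_\tau(u)}\,du\ge\Delta .
\end{equation}

Write $H=H_1$. For $t\le k$, let $H^t$ be the $n\times n$ matrix with entries $H^t_{il}:=H_{\{t,i\},\{\tau(t),l\}}$ for $i,l>k$, and zero elsewhere. By Lemma \ref{lem:der}$(i)$, $F'_\tau(u)=r\,\dE^{\tau,u}[X]$, where
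\begin{equation*}
X:=\sum_{e\cap[k]\ne\varnothing}H_{e,\pi^*(e)}=\sum_{t\le k}\langle H^t,\Pi^*\rangle+\sum_{e\subset[k]}H_{e,\tau(e)} .
\end{equation*}
Let $\Gamma:=C\log(2/\theta)=\lambda^{o(1)}$ and $V:=\Gamma\,(Tg+\theta)$. By Lemma \ref{lem:der}$(ii)$, $\|H\|\le V$, so the last sum is at most $kV$ in absolute value. Define
\begin{equation*}
\Lambda:=\frac{\Delta}{4rk\Gamma}=\Delta\lambda^{1-o(1)}\ge1,\qquad\cE:=\Big\{\max_{t\le k}|\langle H^t,\Pi^*\rangle|\ge\Lambda V\Big\}.
\end{equation*}
Outside $\cE$ we have $|X|\le2k\Lambda V$, and in any case $|X|\le n\|H\|\le Cn$. Since $\dE^{\tau,u}[V]=\Gamma F_\tau(u)$,
\begin{equation*}
|F'_\tau(u)|\le\frac\Delta2F_\tau(u)+Cn\,\dP^{\tau,u}(\cE).
\end{equation*}
Together with \eqref{eq:logvar} and $F_\tau\ge\theta$, this gives $\int_0^1\dP^{\tau,u}(\cE)\,du\ge\Delta\theta/(2Cn)$, which is noticeable.

The predictor draws $u$ uniformly, and lowers to $ur$ the correlation of the edges of $A$ that meet $[k]$. With probability at least $n^{-k}$ we have $\pi^*|_{[k]}=\tau$, and conditionally on this the modified input has law $\dP^{\tau,u}$. The predictor computes $\hat H$ within distance $\theta/n\le V/n$ of $H$. On $\cE$, some $t$ then satisfies $|\langle\hat H^t,\Pi^*\rangle|\ge\Lambda V/2$ and $\|\hat H^t\|\le2V$. Guessing $t$ and a sign, and returning $\pm\hat H^t/\|\hat H^t\|$, we obtain a $\Lambda/4$-predictor.
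\end{proof}

\begin{prop}\label{prop:cavity}
Under either assumption of Theorem \ref{thm:main}, there is a $\lambda^{1-o(1)}$-predictor at $r_2$.
\end{prop}

\begin{proof}
We first obtain a $\lambda^{c-o(1)}$-predictor at $r_1$, for a constant $c>0$. In case $(i)$, this is Proposition \ref{prop:first}. In case $(ii)$, symmetrize $\hat\pi$ and let $g:=\mathbf 1_{\hat\pi(1)=1}$. Given that $\pi^*$ fixes $1$ and $2$, the mean of $g$ is some $\mu\ge(1+\rho^{1-a})/n$. Given that $\pi^*$ exchanges them, it is $(1-\mu)/(n-1)\le1/n$. Lemma \ref{lem:cavity} applies with $j=0$, $k=2$, $\theta=1/n$ and $\Delta=\rho^{1-a}/8$, and gives $c=a$.

Now let $S$ be the candidate set of this predictor, as in Lemma \ref{lem:set}. Let $g$ accept when $(t,t)\in S$ for all $t\le k$. Let $\sigma$ be the permutation of $[2k]$ which exchanges $t$ and $k+t$ for every $t\le k$, and set $\theta:=(2q)^k\in[n^{-2k},1/2]$. By \eqref{eq:false}, the mean of $g$ given $\pi^*|_{[2k]}=\sigma$ is at most $\theta$. By \eqref{eq:pq} we have $p/q\ge\Lambda^2$. So by \eqref{eq:true}, the mean of $g$ given $\pi^*|_{[2k]}=\id$ is at least $p_0(\Lambda^2/4)^k\theta$. For a suitable moderate $k$, this exceeds $2e^2\theta$. We conclude by Lemma \ref{lem:cavity}, with $j=1$ and $\Delta=1$.
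\end{proof}

\subsection{Crossing the critical level with hypercontractivity}
The strength $\lambda^{1-o(1)}$ is still slightly too small. To gain a power of $\lambda$, we compute the candidate set on many noisy copies of the input. If a true pair is rarely a candidate, different copies reveal different true pairs. If it is often a candidate, false pairs can be removed because they appear in few copies. We work with $k$-tuples of pairs, so that the small success probability $p_0$ only costs a factor $p_0^{1/k}$.

Let $\zeta\in(0,1)$ be a constant depending only on $\eps$, to be chosen in Section \ref{sec:near}, and let $\eta:=\beta^2\zeta/100$.

\begin{prop}\label{prop:boost}
Suppose that there is a $\lambda^{1-o(1)}$-predictor at $r_2$.
\begin{itemize}
\item[$(i)$] If $n>\lambda^{2+\eta}$, there is a $\lambda^{1+\eta'}$-predictor at $r_3$, for a constant $\eta'>0$.
\item[$(ii)$] If $n\le\lambda^{2+\eta}$, there is an efficient estimator, depending on a power of two $b\le2n$, with the following property. For one value of $b$ and every $\pi$, it errs on at most $3\zeta n$ vertices with probability at least $1-n^{-10}$ under $\dP_{r_3,\pi}$.
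\end{itemize}
\end{prop}

\begin{proof}
Take $S,b,\Lambda,p,q,p_0$ from Lemma \ref{lem:set}, so that $\Lambda=\lambda^{1-o(1)}$ and $q\le\lambda^{-2+o(1)}$. We work under $\dP_{r_3,\pi}$. The argument is the same for all $\pi$, and we write it for $\pi=\id$.

Let $k$ be moderate. A \emph{tuple} is a sequence $\bu=((i_1,j_1),\dots,(i_k,j_k))$ in which the $i_t$ are distinct and the $j_t$ are distinct. It is \emph{true} if all its pairs are. For the input $x$, let $w_\bu$ be the conditional probability given $x$ that all pairs of $\bu$ lie in the candidate set of a noisy copy of $x$. Let $\hat w_\bu$ be the empirical frequency of this event over $n^{8k+2}$ independent copies. Since $|S|\le b^2$,
\begin{equation}\label{eq:sumw}
\sum_\bu w_\bu\le b^{2k}\qquad\text{and}\qquad\sum_\bu\hat w_\bu\le b^{2k}.
\end{equation}
By Hoeffding's inequality, $\max_\bu|\hat w_\bu-w_\bu|\le n^{-4k}$ except with probability $e^{-n}$, which is negligible in all the bounds below. Lemma \ref{lem:tail} applies to each $w_\bu$. All true tuples have the same mean $\mu:=\dE[w_\bu]$, and $\mu\ge p_0(p/2)^k$ by \eqref{eq:true}.

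\paragraph*{Selecting frequent tuples.}
Suppose that $\mu\ge\lambda^{-\gamma k}$ for a constant $\gamma\in(0,\beta/2]$. Let $\theta:=\lambda^{-2\gamma k/\beta}\ge n^{-k}$, and \emph{select} the tuples with $\hat w_\bu\ge\theta/2$. By the second bound of Lemma \ref{lem:tail}, every true tuple satisfies
\begin{equation}\label{eq:miss}
\dP(\bu\text{ is not selected})\le2\lambda^{-\gamma k}.
\end{equation}

For a general tuple, let $\nu(\bu)$ be the largest size of a family of false pairs of $\bu$ in which no two pairs share a vertex. A false pair shares a vertex with at most two other pairs of $\bu$, so $\bu$ has at most $3\nu(\bu)$ false pairs. The pairs with $j_t\notin\{i_1,\dots,i_k\}$ form such a family, so there are at most $\nu(\bu)$ of them. Hence at most $(k+1)^kn^{k+\nu}$ tuples have $\nu(\bu)=\nu$. Each of them satisfies $\dE[w_\bu]\le(2q)^\nu$ by \eqref{eq:false}. A selected tuple has $w_\bu\ge\theta/4$, so the first bound of Lemma \ref{lem:tail} gives, for $0\le\nu\le k$,
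\begin{equation}\label{eq:count}
\dE\big[\sharp\{\bu\text{ selected}:\nu(\bu)=\nu\}\big]\le n^k\,\lambda^{(8\gamma/\beta+o(1))k}\,\big(n\lambda^{-2-2\beta}\big)^\nu .
\end{equation}

\paragraph*{Proof of $(i)$.}
Let $\gamma:=\beta\eta/16$, and choose a moderate $k$ with $p_0\ge\lambda^{-\beta\gamma k/16}$. The predictor guesses which of the following two cases holds.

\emph{First case: $\mu\ge\lambda^{-\gamma k}$.} Since $\eta\le2\beta$, we have $\max(1,n\lambda^{-2-2\beta})\le n\lambda^{-2-\eta}$. We apply Markov's inequality to \eqref{eq:miss} and \eqref{eq:count}. With probability at least $1/2$, at least $(n)_k/2$ true tuples are selected, and at most $(n^2\lambda^{-2-\eta/2+o(1)})^k$ tuples are selected in all. The normalized indicator $Y$ of the selected tuples then satisfies
\begin{equation*}
\langle Y,\Pi^{\otimes k}\rangle\ge\lambda^{(1+\eta/4-o(1))k}.
\end{equation*}

\emph{Second case: $\mu<\lambda^{-\gamma k}$.} Let $\theta':=(2\mu^\beta)^{1/4}\le1$. For a true tuple, Lemma \ref{lem:tail} gives $\dP(w_\bu\ge\theta')\le\mu/2$. As $w_\bu\le1$,
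\begin{equation*}
\dE\sqrt{w_\bu}\ge\frac{\dE[w_\bu\mathbf 1_{w_\bu<\theta'}]}{\sqrt{\theta'}}\ge\frac{\mu}{2\sqrt{\theta'}}\ge\frac\mu3\,\lambda^{\beta\gamma k/8}\ge\frac13\Big(\frac p2\Big)^k\lambda^{\beta\gamma k/16}.
\end{equation*}
The tensor $Y_\bu:=\sqrt{w_\bu}/b^k$ has norm at most $1$ by \eqref{eq:sumw}. Since $p/b=\Lambda/n$, summing over the true tuples gives
\begin{equation*}
\dE\langle Y,\Pi^{\otimes k}\rangle\ge\lambda^{(1+\beta\gamma/16-o(1))k}.
\end{equation*}
The inner product is at most $n^{k/2}$, so it exceeds half of this bound with probability at least $n^{-k}$. Replacing $w$ by $\hat w$ keeps the norm at most $1$, and changes the inner product by at most $n^k\cdot n^{-2k}\le1$.

In both cases Lemma \ref{lem:slice} concludes, with $\eta':=\beta\gamma/17$.

\paragraph*{Proof of $(ii)$.}
Here $h\le3$, and we take for $k$ a large constant. Let $\gamma:=2\eta$. By \eqref{eq:pq} we have $p\ge\lambda^{-\eta-o(1)}$, so $\mu\ge\lambda^{-\gamma k}$ if $k$ is large enough. Moreover $n\lambda^{-2-2\beta}\le\lambda^{-\beta}$. Summing \eqref{eq:count} over $\nu\ge\zeta k/3$, the expected number of selected tuples with at least $\zeta k$ false pairs is at most
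\begin{equation*}
n^k\lambda^{(16\eta/\beta-\beta\zeta/3+o(1))k}\le n^k\lambda^{-\gamma k}.
\end{equation*}
Call a sequence $(i_1,\dots,i_k)$ of distinct vertices \emph{good} if, among the tuples with these first coordinates, the true one is selected and every selected one has fewer than $\zeta k$ false pairs. By the last bound and \eqref{eq:miss}, the expected fraction of sequences that are not good is $O(\lambda^{-\gamma k})$, which is at most $n^{-11}$ for $k$ large enough. So this fraction is at most $1/n$ with probability at least $1-n^{-10}$. We work on this event.

Each sequence picks one of its selected tuples, if there is any, and casts a vote for each of its $k$ pairs. The estimator is a permutation receiving the most votes, found by linear assignment. Let $v:=k(n)_k$. True pairs receive at least $(1-\zeta-1/n)v$ votes in all, and false pairs at most $(\zeta+1/n)v$. So the true pairs of the estimator receive at least $(1-2\zeta-2/n)v$ votes. A single pair receives at most $v/n$ votes. The estimator therefore contains at least $(1-3\zeta)n$ true pairs.
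\end{proof}

\section{Exact recovery: leave-out scores}\label{sec:exact}

We now finish the proof of Theorem \ref{thm:main}. By Proposition \ref{prop:cavity}, the conclusion of Proposition \ref{prop:boost} is available. The input has $n+3$ vertices and correlation $r:=r_4$. We condition on $\pi^*$. All the guarantees we use hold for every value of $\pi^*$, so we write the analysis for $\pi^*=\id$.

\subsection{Removing the dependence on the oracle}
As in seeded matching (see e.g.\ \cite{DMWX21}), we score a pair $(i,j)$ by $(AMB)_{ij}$. The difficulty is that $M$ depends on the data in an arbitrary way. To make it independent of the two rows, we must hide from the oracle the vertices $i$ and $j$, and also their partners, which we do not know. A min--max over the hidden sets achieves this.

For sets $I',J'$ of three vertices, delete $I'$ from $A$ and $J'$ from $B$. When $I'=J'$, what remains is an instance of the model with $n$ vertices. From the remaining weights we will compute a list $\cM(I',J')$ of matrices, which we extend by zeros on the rows $I'$ and the columns $J'$. Define
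\begin{equation}\label{eq:W}
W_{ij}:=\min_{\substack{I\ni i,\ J\ni j\\|I|=|J|=2}}\ \ \max_{\substack{I'\supset I,\ J'\supset J\\|I'|=|J'|=3}}\ \ \max_{M\in\cM(I',J')}(AMB)_{ij},
\end{equation}
where an empty maximum is $-\infty$. If $i=j$, any $I$ and $J$ are contained in a common set $K$ of size three. If $i\ne j$, we may take $I=J=\{i,j\}$. Hence
\begin{equation}\label{eq:Wbounds}
W_{ii}\ge\min_{K\ni i}\ \max_{M\in\cM(K,K)}(AMB)_{ii},\qquad W_{ij}\le\max_{I',J'\supset\{i,j\}}\ \max_{M\in\cM(I',J')}(AMB)_{ij}\quad(i\ne j).
\end{equation}

In both bounds, the two deleted sets contain $\{i,j\}$. A matrix $M$ computed from the remaining weights is then independent of
\begin{equation*}
\xi:=(A_{il})_{l\notin\{i,j\}}\qquad\text{and}\qquad\xi':=(B_{lj})_{l\notin\{i,j\}},
\end{equation*}
and $(AMB)_{ij}=\xi^TM\xi'$. The pairs $(\xi_l,\xi'_l)$ are independent, with correlation $r\mathbf 1_{i=j}$. The Hanson--Wright inequality \cite{RV13} gives a universal constant $C_0$ such that, for every deterministic matrix $U$ and every $t>0$,
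\begin{equation}\label{eq:HW}
\dP\Big(\big|\xi^TU\xi'-r\mathbf 1_{i=j}\Tr U\big|>C_0\big(\|U\|\sqrt t+\|U\|_{\rm op}\,t\big)\Big)\le2e^{-t}.
\end{equation}

\subsection{Away from the threshold}
Suppose that $n>\lambda^{2+\eta}$. Symmetrize the predictor of Proposition \ref{prop:boost}$(i)$, and let $p_1$ be a noticeable lower bound on its success probability. Let $\theta:=(p_1n^{-11})^{1/\beta}$. We let $\cM(I',J')$ be the list of its outputs on $\lceil n/\theta\rceil$ independent noisy copies of the remaining weights.

Apply the second bound of Lemma \ref{lem:tail} to the indicator of success of the predictor. (This use of reverse hypercontractivity is in the spirit of \cite{MORSS06}.) For each $K$, except with probability $n^{-11}+e^{-n}$, the list $\cM(K,K)$ contains a matrix with $\Tr M\ge\lambda^{1+\eta'}$. So this holds w.h.p.\ for all $K$.

The logarithm of the total size of the lists is $\lambda^{o(1)}$, and their matrices have norm at most $1$. By \eqref{eq:Wbounds}, \eqref{eq:HW} and a union bound, w.h.p.
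\begin{equation*}
W_{ii}\ge\lambda^{\eta'}-\lambda^{o(1)}\quad\text{for all }i,\qquad W_{ij}\le\lambda^{o(1)}\quad\text{for all }i\ne j .
\end{equation*}
Matching each $i$ with the maximizer of $j\mapsto W_{ij}$ recovers $\pi^*$.

\subsection{Near the threshold}\label{sec:near}
Suppose now that $n\le\lambda^{2+\eta}$. Here constants matter. We show that $W$ is as good as the ideal scores $AB$, which correspond to $M=\Pi^*$. For these scores, linear assignment succeeds with a margin.

\begin{lem}[Margin of the ideal scores]\label{lem:margin}
For every $\eps_0>0$ there is $\delta>0$ such that the following holds. If $nr^2\ge4(1+\eps_0)\log n$, then w.h.p.\ under $\dP_{r,\id}$, every $\sigma\in\cS_n$ satisfies
\begin{equation*}
\sum_i\big((AB)_{ii}-(AB)_{i\sigma(i)}\big)\ge\delta\,rn\cdot\sharp\{i:\sigma(i)\ne i\}.
\end{equation*}
\end{lem}

The proof is in Appendix \ref{app:margin}. We take $\eps_0:=s^{-2}-1$ and the corresponding $\delta$. We then fix $\zeta$ so small that
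\begin{equation}\label{eq:zeta}
(1-3\zeta)(1+\eps_0)>1\qquad\text{and}\qquad2C_1\sqrt\zeta<\delta,
\end{equation}
where $C_1$ is the universal constant of \eqref{eq:close} below.

\paragraph*{The correlation is above the threshold.}
The mutual information between $\pi^*$ and $(A,B)$ under $\dP_{r_3}$ is at most the Kullback--Leibler divergence of $\dP_{r_3,\pi}$ from $\dQ$, which is $-\frac N2\log(1-r_3^2)\sim n^2r_3^2/4$. At most $n^{3\zeta n+1}$ permutations differ from a given one on at most $3\zeta n$ vertices. By Fano's inequality, the existence of the estimator of Proposition \ref{prop:boost}$(ii)$ thus implies that this information is at least $(1-3\zeta-o(1))\,n\log n$. Since $r=(1+\eps_0)r_3$, the first condition in \eqref{eq:zeta} gives
\begin{equation}\label{eq:above}
nr^2\ge4(1+\eps_0)\log(n+3).
\end{equation}

\paragraph*{The algorithm.}
Fix a value of $b$. For every $(I',J')$, run the estimator on one noisy copy of the remaining weights, and let $M(I',J')$ be its matrix, extended by zeros. Fix also a reference $(I_0,J_0)$. Let $\cM(I',J')$ consist of the single matrix $M(I',J')$ if
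\begin{equation*}
\|M(I',J')-M(I_0,J_0)\|^2\le28\zeta n,
\end{equation*}
and let it be empty otherwise. Compute $W$ by \eqref{eq:W}, and a permutation $\sigma$ maximizing $\sum_iW_{i\sigma(i)}$. Doing so for all $b$ and $(I_0,J_0)$ gives polynomially many candidates. We return the one with the largest $\langle A,\Pi B\Pi^T\rangle$. By \eqref{eq:above} and \eqref{eq:known}, it is enough to show that $\pi^*$ is w.h.p.\ a candidate.

\paragraph*{Analysis.}
Take the right value of $b$, and $I_0=J_0$. With high probability, $\|M(K,K)-\Id\|^2\le6\zeta n+3\le7\zeta n$ for all $K$. Then no list $\cM(K,K)$ is empty, and every matrix in every list satisfies
\begin{equation}\label{eq:near}
\|M-\Id\|^2\le63\zeta n .
\end{equation}

Let $I',J'\supset\{i,j\}$, $M=M(I',J')$, and let $U$ be the restriction of $M-\Id$ to the indices outside $\{i,j\}$. Since $A$ and $B$ have zero diagonal, $(AMB)_{ij}-(AB)_{ij}=\xi^TU\xi'$. The matrix $U$ is independent of $(\xi,\xi')$, and $\|U\|_{\rm op}\le2$. It has integer entries, so $|\Tr U|\le\|U\|^2$. We apply \eqref{eq:HW} conditionally on $M$, with $t=10\log n$, and take a union bound over $(i,j,I',J')$. With high probability, whenever $M$ satisfies \eqref{eq:near},
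\begin{equation}\label{eq:close}
\big|(AMB)_{ij}-(AB)_{ij}\big|\le63\zeta rn+C_0\big(\sqrt{630\,\zeta n\log n}+20\log n\big)\le C_1\sqrt\zeta\,rn,
\end{equation}
where the last step uses \eqref{eq:above}. Note that this event does not involve the reference, so the dependence of the reference on $(\xi,\xi')$ is harmless.

By \eqref{eq:Wbounds}, we get $W_{ii}\ge(AB)_{ii}-C_1\sqrt\zeta\,rn$ for all $i$, and $W_{ij}\le(AB)_{ij}+C_1\sqrt\zeta\,rn$ for all $i\ne j$. Lemma \ref{lem:margin} applies on $n+3$ vertices by \eqref{eq:above}. With the second condition in \eqref{eq:zeta}, it shows that the identity is the unique maximizer of $\sum_iW_{i\sigma(i)}$.

The whole reduction composes a bounded number of efficient algorithms, so it is efficient. This proves Theorem \ref{thm:main}. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:comp}]
Fix $a$ and $d$. A polynomial-time procedure cannot satisfy $(i)$ or $(ii)$ of Theorem \ref{thm:main} for infinitely many $n$, since it would give a polynomial-time algorithm for exact recovery. As $a$ is arbitrary, this proves $(a)$. It also shows that $\err_d(g)\le\rho^{d+1-o(1)}$ for every polynomial-time test $g$.

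For $(b)$, let $Z_A:=N^{-1/2}\sum_eA_e$ and $Z_B:=N^{-1/2}\sum_eB_e$. The average of $L_\pi^{\le1}$ over $\pi$ is $1+\rho Z_AZ_B$. Therefore
\begin{equation*}
\dE_\rho[g]-\dE_\dQ[g]\le\rho\,\dE_\dQ[g\,Z_AZ_B]+\err_1(g)\le\kappa\rho+\rho^{2-o(1)} .
\end{equation*}
Under $\dP_\rho$, the variables $Z_A,Z_B$ are standard Gaussian with correlation $\rho$. By Sheppard's formula, they have the same sign with probability $\frac12+\kappa\arcsin\rho$.

For $(c)$, let $P_y:=\frac1{n!}\sum_\pi\ell(\pi,y)L_\pi^{\le d}$, and let $\hat y$ be a polynomial-time rule. Giving the worst $y$ as advice, we see that $\err_d(\mathbf 1_{\hat y=y})\le\rho^d$ for all $y\in\cY$ when $n$ is large. Summing over $y$,
\begin{equation*}
\big|\,\dE_\rho[\ell(\pi^*,\hat y)]-\dE_\dQ[P_{\hat y}(A,B)]\,\big|\le n^C\rho^d\le n^{-C}/2,
\end{equation*}
provided that $d>2C/c$. This also applies to $\hat y_d$, which runs in polynomial time with the coefficients of the $P_y$ as advice. Finally, $\hat y_d$ minimizes $P_y(A,B)$ pointwise.
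\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
For $\eps'>0$ small enough, the second line of \eqref{eq:known} applies on $n+3$ vertices at correlation $(1+\eps')\rho$. The algorithm of Theorem \ref{thm:main}, with any oracle, is an estimator. So for large $n$ no oracle at all satisfies $(i)$ or $(ii)$, and the previous proof applies to all procedures.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} is specific to graph-shaped databases. For databases of Gaussian vectors of dimension $D=\omega(\log n)$, detection is possible as soon as $D\rho^2\to\infty$ \cite{KN22}, whereas exact recovery needs $D\rho^2$ to be of order $\log n$ \cite{DCK19}. The step that fails there is Lemma \ref{lem:cavity}, which uses that the features of an individual are indexed by the other individuals.
\end{rem}

\begin{rem}
We have not shown that the hard phase exists, only that the tasks above share it. The exponent in the running time is large, and our bound on it diverges as $\eps\to0$. For $\rho=n^{-o(1)}$ our overhead is not polynomial. We also leave out correlations $\rho\ge(\log n)^{-O(1)}$, for which an exhaustive search over $O(\rho^{-2}\log n)$ seeds already takes quasi-polynomial time.
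\end{rem}

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:der}: derivatives of a smoothed test}\label{app:der}
\begin{proof}
Let $c_s:=s/\sqrt{1-s^2}$, and let $\mathrm{He}_l$ be the Hermite tensor of order $l$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:herm}
\nabla^lTg(x)=c_s^l\,\dE\big[g(y)\,\mathrm{He}_l(Z)\big],\qquad y=sx+\sqrt{1-s^2}Z .
\end{equation}
For every tensor $U$ of norm one, $\dE\langle U,\mathrm{He}_l(Z)\rangle^2\le l!$. By the Cauchy--Schwarz inequality, $\|\nabla^lTg(x)\|\le c_s^l\sqrt{l!}$. As $H_m$ is a block of $\nabla^{2m}Tg$, the first bound of $(ii)$ follows.

For a function $G$ with bounded derivatives and a centered Gaussian vector with covariance $\Sigma(t)$, the Gaussian interpolation formula states that $\frac d{dt}\dE[G]=\frac12\langle\Sigma'(t),\dE[\nabla^2G]\rangle$. Applying it $m$ times gives $(i)$.

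For $(iii)$, estimate \eqref{eq:herm} by an empirical mean. There are at most $n^{4m}$ entries, and each sample of an entry has bounded variance. By Markov's inequality, $O(n^{4m}/\theta^2)$ samples suffice.

For the second bound of $(ii)$, write $Z=(Z',Z'')$ with $Z',Z''\in\dR^N$, and $G:=Tg(x)$, which we may assume positive. Let $U$ be an $N\times N$ matrix of norm one with singular values $\varsigma_i$, and let $X:=Z'^TUZ''$. Then $\langle H_1(x),U\rangle=c_s^2\,\dE[g(y)X]$, and
\begin{equation*}
\dE\,e^{X/2}=\prod_i(1-\varsigma_i^2/4)^{-1/2}\le(3/4)^{-1/2}\le2 .
\end{equation*}
Jensen's inequality under the density $g(y)/G$ gives $\dE[g(y)X]\le2G\log(2/G)$. Finally $G\log(2/G)\le(G+\theta)\log(2/\theta)$. This is clear if $G\ge\theta$, and otherwise it holds because $t\log(2/t)$ increases on $(0,1/2]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}: tails of a smoothed test}\label{app:tail}
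\begin{proof}
Let $x\sim\dP_{r,\pi}$ and let $y$ be a noisy copy. In the coordinates $(A_e\pm B_{\pi(e)})/\sqrt2$, the vector $(x,y)$ consists of independent Gaussian pairs. Their squared correlations are $s^2(1\pm r)/(1\pm s^2r)$, which is at most $s$ for large $n$. So all correlations are at most $\tau:=\sqrt s=1-\beta$. The inequalities of Nelson \cite{Nel73} and Borell \cite{Bor82}, in their two-function form, state that for nonnegative $f$ and $g$,
\begin{equation*}
\|f(x)\|_{L^{1-\tau}}\|g(y)\|_{L^{1-\tau}}\le\dE[f(x)g(y)]\le\|f(x)\|_{L^{1+\tau}}\|g(y)\|_{L^{1+\tau}} .
\end{equation*}
Let $f$ be the indicator of an event $\cE$ of probability $P>0$. Since $0\le g\le1$ and $\dE[g(y)]=\mu$,
\begin{equation*}
(P\mu)^{1/(1-\tau)}\le\dE[\mathbf 1_\cE\,Tg]\le(P\mu)^{1/(1+\tau)} .
\end{equation*}
For $\cE=\{Tg\le\theta\}$, the middle term is at most $\theta P$. This gives $P\le P^\tau\le\theta^\beta/\mu$. For $\cE=\{Tg\ge\theta\}$, it is at least $\theta P$, which gives $P^\tau\le\mu/\theta^2$. Since $\tau(1+\beta)\le1$, we get $P\le P^{\tau(1+\beta)}\le\mu^{1+\beta}/\theta^4$.
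\end{proof}

\subsection{Proof of Lemma \ref{lem:slice}: slicing}\label{app:slice}
\begin{proof}
Replacing the entries by their absolute values, we may assume that $Y\ge0$. We use induction on $k$. For $k=1$ the list is $\{Y\}$. For $k\ge2$ and $v\in[n]^2$, let $Y_v$ be the slice of $Y$ with first index $v$, and let $M_v:=\|Y_v\|$. Then $\|M\|=\|Y\|\le1$. The list consists of $M$ and of the lists of the tensors $Y_v/M_v$, for $M_v\ne0$. Its size is at most $1+n^2+\dots+n^{2(k-1)}\le n^{2k}$.

Fix $\pi$, and let $\Lambda$ be the largest inner product of $\Pi$ with a matrix of the list. By induction,
\begin{equation*}
\langle Y,\Pi^{\otimes k}\rangle=\sum_{v\in\Pi}\langle Y_v,\Pi^{\otimes(k-1)}\rangle\le\sum_{v\in\Pi}M_v\,\Lambda^{k-1}\le\Lambda^k .\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:margin}: margin of the ideal scores}\label{app:margin}
\begin{proof}
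Write $B=rA+\sqrt{1-r^2}Z$, with $Z$ an independent copy of $A$. With high probability, $\max_e|A_e|=O(\sqrt{\log n})$ and $\max_{i,j}|(A^2)_{ij}-n\mathbf 1_{i=j}|=O(\sqrt{n\log n})$. We condition on such a matrix $A$.

Let $\cD$ be the set of points moved by $\sigma$, and $m:=|\cD|\ge2$. The sum in the lemma equals $(1+o(1))\,rnm+\sqrt{1-r^2}\,(X_\cD-X'_\sigma)$, uniformly in $\sigma$, where
\begin{equation*}
X_\cD:=\sum_{i\in\cD}\sum_lA_{il}Z_{il},\qquad X'_\sigma:=\sum_{i\in\cD}\sum_lA_{\sigma^{-1}(i)l}Z_{il}.
\end{equation*}
Since $Z$ is symmetric, a linear form $\sum_{i\in\cD}\sum_lc_{il}Z_{il}$ has variance at most
\begin{equation}\label{eq:var}
\sum_{i\in\cD}\sum_lc_{il}^2+\sum_{i,l\in\cD}c_{il}^2 .
\end{equation}
Choose $\delta\in(0,1/2)$ and $c>0$ such that $(1-2\delta)^2(1+\eps_0)=1+2c$. A centered Gaussian variable with variance at most $(2+o(1))nm$ exceeds $(1-2\delta)rnm$ with probability at most
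\begin{equation}\label{eq:gtail}
\exp\Big(-\frac{(1-2\delta)^2r^2nm}{4+o(1)}\Big)\le n^{-(1+c)m}.
\end{equation}
At most $n^m$ permutations move $m$ points, so the sum of \eqref{eq:gtail} over all $\sigma\ne\id$ is $o(1)$.

If $m\le n/\log^2n$, then by \eqref{eq:var} the variance of $X'_\sigma-X_\cD$ is at most $(2+o(1))nm+O(m^2\log n)=(2+o(1))nm$. So w.h.p.\ $X'_\sigma-X_\cD\le(1-2\delta)rnm$ for all such $\sigma$.

If $m>n/\log^2n$, we treat the two terms separately. As in \cite{Gan22}, the point is that part of the noise is shared by many permutations. By \eqref{eq:var}, each term has variance at most $(2+o(1))nm$. So w.h.p.\ $X'_\sigma\le(1-2\delta)rnm$ for all such $\sigma$. The variable $X_\cD$ depends only on $\cD$, for which there are $\binom nm\le(e\log^2n)^m$ choices. It is below $-\delta rnm/2$ with probability $e^{-\Omega(m\log n)}$. So w.h.p.\ $X_\cD\ge-\delta rnm/2$ for all such $\cD$.

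In both cases the sum is at least $(3\delta/2-o(1))\,rnm\ge\delta rnm$.
\end{proof}

\end{document}
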